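# Every Mercer Space Lies in the Range of a Continuous Symmetric Kernel of the Same Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Error bounds for coefficient regularized learning often assume that the regression function lies in the range of the integral operator of a continuous symmetric kernel. We ask which function spaces can be placed inside such a range. If the marginal distribution is not purely atomic, the Hilbert space of every Mercer kernel can, and the effective dimension grows by at most an absolute factor at all scales simultaneously. For every purely atomic marginal with infinite support, some Mercer space cannot. We determine the necessary size of the kernel within a factor $\sqrt2$. In classification, general kernels preserve margins up to a constant, whereas positive semi-definite kernels must in some cases square them.

**Keywords:** coefficient regularization, general kernels, range condition, effective dimension, Kashin representation, margin

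## 1 Introduction

In this paper we determine how much is covered by the range condition of coefficient regularized learning.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. We replace $X$ by the support of $\rho_X$, so continuous functions that agree almost everywhere are equal. A *general kernel* is a continuous function $K:X\times X\to\mathbb R$, and we put $k=\max|K|$. Given an i.i.d. sample $z=\{(x_i,y_i)\}_{i=1}^m$ and centres $t_1,\dots,t_n$, let $f_\alpha=\sum_j\alpha_jK(\cdot,t_j)$ and
$$\alpha_z=\arg\min_{\alpha\in\mathbb R^n}\Big(\frac1m\sum_{i=1}^m(y_i-f_\alpha(x_i))^2+\lambda n\|\alpha\|_2^2\Big).\tag{1}$$
Sheng, Ye and Yu [1] study (1) with the sample inputs as centres. They assume that $K$ is symmetric and that
$$f_\rho=L_K\varphi:=\int_XK(\cdot,t)\varphi(t)\,d\rho_X(t),\qquad\varphi\in L_2(\rho_X),\tag{2}$$
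and they describe this assumption as less restrictive than earlier ones.

The classical assumption is $f_\rho\in\mathcal H_G$, where $\mathcal H_G$ is the reproducing kernel Hilbert space of a *Mercer kernel* $G$, that is, a symmetric positive semi-definite general kernel. Write $B_G$ for its unit ball and $\kappa^2=\max_xG(x,x)$. Learning rates on $\mathcal H_G$ are governed by the effective dimension $\mathcal N(L_G,\lambda)$, see [2], where
$$\mathcal N(T,\lambda)=\operatorname{Tr}\big(T(T+\lambda I)^{-1}\big).$$
The range of $L_K$ is the Hilbert space of the Mercer kernel $\int K(x,t)K(x',t)\,d\rho_X(t)$, see [3,4]. So (2) is a special case of the classical assumption. We ask the converse question: *given $G$, is there one symmetric general kernel for which all of $\mathcal H_G$ satisfies (2), and can it be found without increasing the capacity?*

The kernels used in the theory of optimal rates for (1) do not suffice. The kernel condition of [5,6], which holds for all Mercer kernels, makes $L_K$ trace class. Then $\mathcal H_G\subset\operatorname{ran}L_K$ forces $\operatorname{Tr}L_G^{1/2}<\infty$. For Lebesgue measure on $[0,1]^d$, this excludes every Sobolev space $H^s$ with $d/2<s\le d$.

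The closest positive results that we know are the following.

- The Gaussian proof of the little Grothendieck theorem (see [7]) shows that $G$ is dominated by the covariance of features bounded by $\sqrt{\pi/2}\,\kappa$. These features are signs of a Gaussian process. They give neither continuity, symmetry nor control of the capacity. Domination cannot in general be replaced by equality [8].
- The de Leeuw–Kahane–Katznelson theorem [9] says that every square summable sequence is dominated by the moduli of the Fourier coefficients of a continuous function $f$. With $K(x,t)=f(x+t)$, it gives the desired inclusion for translation invariant $G$ on the circle with Haar measure.
- Kashin's representations [10,11] give bounded features for a kernel of finite rank, at the cost of a constant factor in the rank.

Our main theorem needs no group structure, smoothness or finite rank. Let
$$a=1-\sum_{x\in X}\rho_X(\{x\})$$
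be the mass of the non-atomic part of $\rho_X$. We say that a symmetric general kernel $K$ *covers* $G$ if every $f\in\mathcal H_G$ equals $L_K\varphi$ for some $\varphi$ with $\|\varphi\|_2\le\|f\|_G$.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. If $a>0$, then every Mercer kernel $G$ is covered by a symmetric general kernel $K$ such that $k\le C\kappa/\sqrt a$ and*
$$\mathcal N(L_G,\lambda)\le\mathcal N(L_K^2,\lambda)\le C\,\mathcal N(L_G,\lambda)\qquad\text{for all }\lambda>0.\tag{3}$$

For example, $H^s([0,1]^d)$ is covered for every $s>d/2$ by a kernel whose singular values have the smallest possible order $i^{-s/d}$. The next theorem shows that the dependence on $a$ is right for every marginal. Put
$$c(\rho_X)=\sup_{G:\,\kappa\le1}\ \inf\{k:\ K\text{ covers }G\}.$$

**Theorem 1.2.** *(i) If $a>0$, then $\sqrt{\pi/a}\le c(\rho_X)\le\sqrt{2\pi/a}$.*

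*(ii) If $a=0$ and $X$ is infinite, there is a Mercer kernel $G$ such that $\mathcal H_G\not\subset\operatorname{ran}L_K$ for every general kernel $K$.*

Thus symmetry raises the little Grothendieck constant $\sqrt{\pi/2}$ by a factor between $\sqrt2$ and $2$.

The optimal rates of Rudi and Rosasco [12] for random features assume that the kernel has bounded continuous features. By (3), suitable features exist for every Mercer space.

**Corollary 1.3.** *Let $a>0$, let $y$ be bounded, and let $f_\rho\in\mathcal H_G$ with $\mathcal N(L_G,\lambda)=O(\lambda^{-\beta})$, $0<\beta\le1$. Use in (1) the kernel of Theorem 1.1, $\lambda=m^{-1/(1+\beta)}$, and i.i.d. centres drawn from $\rho_X$ independently of $z$. For $0<\delta<1$ and large $m$, a number $n=O(m^{1/(1+\beta)}\log(m/\delta))$ of centres gives, with confidence $1-\delta$,*
$$\|f_{\alpha_z}-f_\rho\|_2=O\Big(m^{-\frac1{2(1+\beta)}}\log\frac{18}\delta\Big).$$

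## 2 Proof of main results

We use Douglas's lemma [13]: for bounded operators $A,B$ into one Hilbert space, $\operatorname{ran}A\subset\operatorname{ran}B$ if and only if $A=BV$ with $V$ bounded, and $V$ can be a contraction if and only if $AA^*\preceq BB^*$. The inclusion $J:\mathcal H_G\to L_2(\rho_X)$ satisfies $JJ^*=L_G$. Hence
$$K\text{ covers }G\iff L_G\preceq L_K^2.\tag{4}$$

We often suppress $\lambda$ in $\mathcal N$. The function $\mathcal N$ is monotone, and additive on orthogonal direct sums. It satisfies $\mathcal N(cT)\le c\,\mathcal N(T)$ for $c\ge1$, and $\mathcal N(PTP)\le\mathcal N(T)$ for orthogonal projections $P$. If $T$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots\ge0$ and $t_n(T)=\sum_{i>n}\mu_i$, then
$$\mathcal N(T,\lambda)\le\sum_i\min(1,\mu_i/\lambda)=\min_{n\ge0}\big(n+t_n(T)/\lambda\big)\le2\mathcal N(T,\lambda).\tag{5}$$
For a finite-dimensional $M\subset C(X)$, let $P_M$ be the orthogonal projection of $L_2(\rho_X)$ onto $M$, and let $\|P_M\|_\infty$ be its norm on $C(X)$.

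The first lemma treats finite rank and ignores symmetry. Part (a) is a multiscale form of Kashin's representation, and uses clipping as in [9,11]. Part (b) discretizes the classical Gaussian argument.

**Lemma 2.1.** *Let $T\succeq0$ have finite rank $d\ge1$ and a continuous kernel with $T(x,x)\le b^2$. There are $\psi_1,\dots,\psi_N\in C(X)$ such that*
$$\|\psi_l\|_\infty\le Rb,\qquad T\preceq\widetilde T:=\frac1N\sum_{l=1}^N\psi_l\otimes\psi_l .$$
*We may require either of the following.*

*(a) $R=R_0$, $N\le4d$ and $\mathcal N(\widetilde T,\lambda)\le C_0\,\mathcal N(T,\lambda)$ for all $\lambda$, with absolute constants $R_0,C_0\ge1$.*

*(b) $R$ is any prescribed number greater than $\sqrt{\pi/2}$.*

**Proof.** We may take $b=1$. Write $T=\sum_{i\le d}\mu_ie_i\otimes e_i$ with decreasing $\mu_i$ and continuous orthonormal $e_i$.

(a) Let $D_j\subset L_2[0,1]$ consist of the step functions on the dyadic intervals of length $2^{-j}$. Kashin's theorem [10] provides an $n$-dimensional subspace of $\mathbb R^{2n}$ on which the normalized $\ell_1$ norm is at least $c_0$ times the normalized $\ell_2$ norm, with $c_0>0$ absolute. The space $D_{j+1}\ominus D_j$ is $D_j$ multiplied by a Rademacher function. So for $j\ge1$ it contains a subspace $\Delta_j$ of dimension $2^{j-1}$ on which $\|u\|_1\ge c_0\|u\|_2$. Put
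$$S_q=\Delta_1\oplus\dots\oplus\Delta_q\subset D_{q+1},\qquad\dim S_q=2^q-1.$$

Let $u=\sum u_j$ with $u_j\in\Delta_j$. The $u_j$ are martingale differences. The square function inequality [14], followed by the reverse Minkowski inequality in $L_{3/4}$, gives absolute constants $c_1,c>0$ with
$$\|u\|_{3/2}\ge c_1\Big\|\Big(\sum u_j^2\Big)^{1/2}\Big\|_{3/2}\ge c_1\Big(\sum\|u_j\|_{3/2}^2\Big)^{1/2}\ge c\|u\|_2 .$$
If $|B|\le\delta_0:=(c/2)^6$, Hölder's inequality gives $\|u1_B\|_{3/2}\le\frac c2\|u\|_2$. Therefore
$$\int_{[0,1]\setminus B}u^2\ge\theta\|u\|_2^2,\qquad\theta=c^2/4.\tag{6}$$

Set $r=2/\theta$ and $R_0=r\sqrt{2/\delta_0}$, and let $\Theta$ clip real numbers to $[-R_0,R_0]$. If $u,v\in S_q$ have norm at most $r$, the set where $|u|$ or $|v|$ exceeds $R_0$ has measure at most $\delta_0$. Since $\Theta$ is nondecreasing, (6) gives
$$\langle\Theta(u)-\Theta(v),u-v\rangle\ge\theta\|u-v\|_2^2.\tag{7}$$

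For $h\in S_q$ with $\|h\|_2\le1$, minimize $\int\Gamma(u)-\langle h,u\rangle$ over the ball of radius $r$ in $S_q$, where $\Gamma'=\Theta$. On the boundary, (7) gives $\langle\Theta(u)-h,u\rangle\ge\theta r^2-r>0$. So a minimizer $u_h$ is interior, and
$$\Theta(u_h)-h\perp S_q.\tag{8}$$
By (7), equation (8) has only one solution in the ball, and $\|u_h-u_{h'}\|_2\le\theta^{-1}\|h-h'\|_2$. Thus $\Lambda(h):=\Theta(u_h)$ is $\theta^{-1}$-Lipschitz, $\Lambda(0)=0$ and $\|\Lambda(h)\|_\infty\le R_0$. Moreover,
$$h\in S_p,\ p\le q\quad\Longrightarrow\quad\Lambda(h)\in D_{p+1}.\tag{9}$$
Indeed, the solution $u$ of the problem posed in $S_p$ has $\Theta(u)-h\in D_{p+1}$. This space is orthogonal to $\Delta_j$ for $j>p$, so $u$ also solves (8).

Choose $q$ with $2^{q-1}\le d<2^q$ and put $N=2^{q+1}$. Take an orthonormal basis $(h_i)$ of $S_q$ whose first $2^p-1$ members span $S_p$ for each $p$. Let $\Phi(x)=\sum_{i\le d}\sqrt{\mu_i}\,e_i(x)h_i$, so that $\|\Phi(x)\|_2\le1$. Define $\psi_l(x)$ to be the value of $\Lambda(\Phi(x))$ on the $l$-th dyadic interval of length $1/N$.

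The operator $Av=\int v(x)\Lambda(\Phi(x))\,d\rho_X(x)$ satisfies $A^*A=\widetilde T$. By (8), the projection of $Av$ onto $S_q$ is $\int v\Phi\,d\rho_X$, whose squared norm is $\langle Tv,v\rangle$. Hence $T\preceq\widetilde T$.

Let $1\le n\le d$ and $2^{p-1}\le n<2^p$. Define $A_p$ like $A$, with $\Phi$ replaced by its projection $\Phi_p$ onto $S_p$. By (9), $A_p$ has rank at most $4n$. So
$$t_{4n}(\widetilde T)\le\|A-A_p\|_{HS}^2\le\theta^{-2}\int\|\Phi-\Phi_p\|_2^2\,d\rho_X\le\theta^{-2}t_n(T).$$
The resulting inequality also holds for $n=0$, since $\Lambda(0)=0$, and it is trivial for $n>d$. Now (5) proves (a).

(b) Let $\Phi(x)=(\sqrt{\mu_i}\,e_i(x))_{i\le d}\in\mathbb R^d$. Choose a continuous $\sigma:\mathbb R\to[-1,1]$ so close to the sign function that $\gamma:=\mathbb E\,\zeta\sigma(\zeta)>1/R$ for a standard normal $\zeta$. Put
$$\Lambda(h,\xi)=\gamma^{-1}\|h\|\,\sigma\big(\langle h,\xi\rangle/\|h\|\big),\qquad\Lambda(0,\xi)=0.$$
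For a standard Gaussian vector $\xi$ we have $\mathbb E\,\Lambda(h,\xi)\xi=h$. Take independent copies $\xi_l$. By the law of large numbers, almost surely as $N\to\infty$,
$$e(h):=h-\frac1N\sum_l\Lambda(h,\xi_l)\xi_l\to0,\qquad\Sigma:=\frac1N\sum_l\xi_l\xi_l^\top\to I,$$
$$B:=\frac1N\sum_l\xi_l(\operatorname{sgn}\xi_l)^\top\to\sqrt{2/\pi}\,I,$$
with signs taken coordinatewise. The first limit is uniform on $\|h\|\le1$, because the summands are continuous in $h$ and dominated by $\|\xi_l\|/\gamma$.

Set $\psi_l=\Lambda(\Phi,\xi_l)+\langle B^{-1}e(\Phi),\operatorname{sgn}\xi_l\rangle$. Then $\max_l\|\psi_l\|_\infty\le\gamma^{-1}+o(1)$ and $N^{-1}\sum_l\psi_l\xi_l=\Phi$. This identity gives $T\preceq\|\Sigma\|\widetilde T$. Multiply each $\psi_l$ by $\|\Sigma\|^{1/2}$ and take $N$ large. □

**Lemma 2.2.** *For every finite-dimensional $M\subset C(X)$ and $\eta>0$ there is a finite-dimensional $M'$ with $M\subset M'\subset C(X)$ and $\|P_{M'}\|_\infty\le1+\eta$.*

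**Proof.** Cover $X$ by finitely many open balls $B(x_i,r)$ with distinct centres, and let $A_i\subset B(x_i,r)$ form a Voronoi partition. Each $A_i$ contains a neighbourhood of $x_i$ and so has positive measure. Take compact sets $C_i\subset A_i$ and a continuous partition of unity $(\chi_i)$ subordinate to the open cover $B(x_i,r)\setminus\bigcup_{l\ne i}C_l$. Then $\chi_i=1$ on $C_i$.

As $\rho_X(\bigcup C_i)\to1$, the matrix $\Gamma_{il}=\int\chi_i\chi_l\big/\int\chi_i$ tends to $I$. Arrange that $\|\Gamma^{-1}-I\|_{\ell_\infty\to\ell_\infty}\le r$. The projection $Q$ onto $E=\operatorname{span}(\chi_i)$ is given by $Qf=\sum c_i\chi_i$, where $\Gamma c=(\int f\chi_i/\int\chi_i)_i$. Hence, with $\omega$ the modulus of continuity,
$$\|Q\|_\infty\le1+r,\qquad\|Qf-f\|_\infty\le r\|f\|_\infty+\omega(f,2r).$$

Put $M'=M\oplus(E\cap M^\perp)$. Since $E\cap M^\perp=E\ominus QM$, we have $P_{M'}=Q+P_M-P_{QM}$. As $r\to0$, the image under $Q$ of an orthonormal basis of $M$ converges uniformly to that basis. So the kernel of $P_M-P_{QM}$ tends uniformly to zero, and a small $r$ suffices. □

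**Lemma 2.3.** *Let $a>0$, $N\ge1$, $\eta>0$, and let $M\subset C(X)$ be finite-dimensional. There are orthonormal $w_1,\dots,w_N\in C(X)$, orthogonal to $M$, with $w_lw_{l'}=0$ for $l\ne l'$ and*
$$\|w_l\|_\infty\le(1+\eta)\sqrt{N/a},\qquad\|P_W\|_\infty\le2,\quad\text{where }W=\operatorname{span}(w_l).$$

**Proof.** Split the complement of the atoms into $N$ Borel sets of measure $a/N$. Given $\varepsilon>0$, choose compact subsets $C_l$ of these sets with measure at least $(1-\varepsilon)a/N$. Choose disjoint open sets $O_l\supset C_l$ with measure at most $(1+\varepsilon)a/N$. By Lyapunov's convexity theorem for non-atomic vector measures, there is $\sigma_l\perp M$ with $|\sigma_l|=1_{C_l}$.

Let $\mathcal C_l$ be the space of continuous functions vanishing outside $O_l$. Take $v_n\in\mathcal C_l$ with $|v_n|\le1$ and $v_n\to\sigma_l$ in $L_2$. Then $P_Mv_n\to0$. The map $P_M:\mathcal C_l\to P_M\mathcal C_l$ has finite-dimensional range, hence a bounded right inverse. So there are $v_n'\in\mathcal C_l\cap M^\perp$ with $\|v_n'-v_n\|_\infty\to0$.

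Put $w_l=v_n'/\|v_n'\|_2$. We have $\|w_l\|_1\le\rho_X(O_l)^{1/2}$ and $\|P_W\|_\infty\le\max_l\|w_l\|_\infty\|w_l\|_1$. Both bounds follow for small $\varepsilon$ and large $n$. □

**Proof of Theorem 1.1.** We split $L=L_G$ into finite blocks and pair each block with a space of oscillating functions on which $L$ is negligible.

Assume $\kappa>0$. Fix $0<\eta\le1$, put $\varepsilon_j=\eta^22^{-j}\kappa$, and fix one of the two forms of Lemma 2.1, with constant $R\ge1$. The ball $B_G$ is bounded and equicontinuous, so it has finite nets in $C(X)$.

*Step 1: the blocks.* Start from $M_0=\{0\}$. Given $M_{j-1}$, use Lemma 2.2 to choose $M_j'$ with $\|P_{M_j'}\|_\infty\le1+\eta$ that contains $M_{j-1}$, $LM_{j-1}$ and an $\varepsilon_j$-net of $B_G$. Put
$$E_j=M_j'\ominus M_{j-1},\qquad T_j=P_{E_j}LP_{E_j}.$$
If $T_j=0$, set $W_j=\{0\}$ and $K_j=0$.

Otherwise apply Lemma 2.1 to $T_j$, with $b^2=b_j^2:=\max_xT_j(x,x)$. Define $F:\mathbb R^N\to E_j$ by $Fc=N^{-1/2}\sum_lc_lP_{E_j}\psi_l$. Then
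$$FF^*=P_{E_j}\widetilde T_jP_{E_j}\succeq T_j .$$
Choose $\tau>0$ such that $4\tau N/a\le\varepsilon_j$ and $\tau^2$ is at most every nonzero eigenvalue of $T_j$ and of $F^*F$. Take $w_1,\dots,w_N$ from Lemma 2.3, orthogonal to $M_j'+LM_j'$ and to all eigenfunctions of $L$ with eigenvalue greater than $\tau^2$. Let $W_j$ be their span, let $Uc=\sum_lc_lw_l$, and let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\ker F$. Define a continuous symmetric kernel $K_j$ by
$$L_{K_j}=FU^*+UF^*+\tau U\Pi U^*.\tag{10}$$

In both cases put $M_j=M_j'\oplus W_j$, and let $P_j$ be the projection onto $E_j\oplus W_j=M_j\ominus M_{j-1}$.

Since $U^*U=I$, $U^*F=0$ and $F\Pi=0$, squaring (10) gives
$$L_{K_j}^2=FF^*+U(F^*F+\tau^2\Pi)U^*.\tag{11}$$
By the choice of $W_j$, we have $P_{W_j}LP_{E_j}=0$ and $P_{W_j}LP_{W_j}\preceq\tau^2P_{W_j}$. Also $F^*F+\tau^2\Pi\succeq\tau^2I$. Consequently
$$P_jLP_j\preceq L_{K_j}^2,\tag{12}$$
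and this is trivially true when $T_j=0$.

*Step 2: uniform convergence.* At each point at most one $w_l$ is nonzero, and the entries of $\Pi$ are bounded by $1$. So (10) gives
$$\|K_j\|_\infty\le2(1+\eta)\|P_{E_j}\|_\infty\frac{Rb_j}{\sqrt a}+\varepsilon_j .$$
From $T_j=(P_{E_j}J)(P_{E_j}J)^*$ we get $b_j=\sup_{f\in B_G}\|P_{E_j}f\|_\infty$.

For $j=1$ we have $\|P_{E_1}\|_\infty\le1+\eta$ and $b_1\le(1+\eta)\kappa$. For $j\ge2$, the identity $P_{E_j}=P_{M_j'}-P_{M_{j-1}'}-P_{W_{j-1}}$ gives $\|P_{E_j}\|_\infty\le6$. This projection annihilates an $\varepsilon_{j-1}$-net of $B_G$, so $b_j\le6\varepsilon_{j-1}$.

Put $c_j=\sqrt{1+\eta}$ for odd $j$ and $c_j=\sqrt{1+1/\eta}$ for even $j$. Then $c_j\le\sqrt{2/\eta}$, and $K=\sum_jc_jK_j$ converges uniformly to a symmetric general kernel with
$$k\le\big(2(1+\eta)^4+206\,\eta\big)\frac{R\kappa}{\sqrt a}.\tag{13}$$

*Step 3: covering.* Since $LM_j\subset M_{j+1}$, we have $P_iLP_j=0$ whenever $|i-j|\ge2$. Let $P_o$ and $P_e$ be the sums of the $P_j$ over odd and even $j$. The closure of $\bigcup M_j$ contains $\mathcal H_G$, so $J^*=J^*P_o+J^*P_e$. Using $\|u+v\|^2\le(1+\eta)\|u\|^2+(1+1/\eta)\|v\|^2$ and (12), we obtain
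$$L\preceq(1+\eta)P_oLP_o+(1+1/\eta)P_eLP_e=\sum_jc_j^2P_jLP_j\preceq\sum_jc_j^2L_{K_j}^2=L_K^2 .$$
The last equality holds because the $L_{K_j}$ act on mutually orthogonal spaces. By (4), $K$ covers $G$. The first inequality in (3) follows as well.

*Step 4: capacity.* Now take $\eta=1$ and form (a) of Lemma 2.1. By (11), the bound $N\le4\operatorname{rank}T_j$ and the choice of $\tau$,
$$\mathcal N(L_{K_j}^2)\le2\mathcal N(FF^*)+\frac{N\tau^2}{\tau^2+\lambda}\le(2C_0+4)\,\mathcal N(T_j).$$
By Step 3, the sum of the $T_j$ over odd $j$ is the compression of $L$ to $\bigoplus_{j\text{ odd}}E_j$, and likewise for even $j$. Hence $\sum_j\mathcal N(T_j)\le2\mathcal N(L)$. Since $c_j^2=2$, we get $\mathcal N(L_K^2)\le4(2C_0+4)\mathcal N(L)$. Together with (13), this proves the theorem. □

The lower bound in Theorem 1.2 needs a Gaussian replacement lemma.

**Lemma 2.4.** *Let $s,t$ and a standard normal variable $\zeta$ be independent. Let $p(s),q(t)\in\mathbb R^r$ satisfy $\mathbb E\|p\|^2,\mathbb E\|q\|^2\le B$. Let $v(s)\in\mathbb R^d$ satisfy $\mathbb E\,vv^\top\preceq(B/d)I$, and let $\xi(t)$ be standard Gaussian in $\mathbb R^d$. Put*
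$$Y=\langle p,q\rangle+\langle v,\xi\rangle,\qquad Y'=\langle p,q\rangle+\|v\|\zeta .$$
*Then $\mathbb E|Y|-\mathbb E|Y'|\to0$ as $d\to\infty$, uniformly over all such data with $r$ and $B$ fixed.*

**Proof.** Consider any sequence of such data with $d\to\infty$. The second moments of $Y$ and $Y'$ are bounded, and $|y|=\pi^{-1}\int_{\mathbb R}(1-\cos\omega y)\,\omega^{-2}d\omega$. By dominated convergence, it suffices to show for fixed $\omega$ that
$$\mathbb E\big[e^{i\omega\langle p,q\rangle}D(s,t)\big]\to0,\qquad D(s,t)=e^{i\omega\langle v,\xi\rangle}-e^{-\omega^2\|v\|^2/2}.\tag{14}$$
Let $s'$ be an independent copy of $s$ and $v'=v(s')$. Then
$$\big|\mathbb E_tD(s,t)\overline{D(s',t)}\big|=\big|e^{-\omega^2\|v-v'\|^2/2}-e^{-\omega^2(\|v\|^2+\|v'\|^2)/2}\big|\le\omega^2|\langle v,v'\rangle|,$$
and $\mathbb E|\langle v,v'\rangle|\le B/\sqrt d$. By Cauchy–Schwarz in $t$,
$$|\mathbb Ef(s)h(t)D(s,t)|^2\le\omega^2B/\sqrt d\qquad\text{whenever }|f|,|h|\le1.$$
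Given $\varepsilon>0$, truncate and round $p$ to obtain $\tilde p$ with $\mathbb E\|p-\tilde p\|\le\varepsilon$ that takes at most $n(r,B,\varepsilon)$ values. This changes the expectation in (14) by at most $2|\omega|\varepsilon\sqrt B$. The function $e^{i\omega\langle\tilde p,q\rangle}$ is a sum of at most $n(r,B,\varepsilon)$ products $f(s)h(t)$ as above, so (14) follows. □

**Proof of Theorem 1.2.** (i) For the upper bound, use Steps 1–3 with form (b) of Lemma 2.1, and let $\eta\to0$ and $R\to\sqrt{\pi/2}$ in (13).

For the lower bound, fix $n$ and $\varepsilon>0$. Split the complement of the atoms into sets $A_1,\dots,A_n$ of measure $a/n$. Choose dimensions $d_1<\dots<d_n$, each sufficiently large in terms of $\rho_X$, $n$, $\varepsilon$ and its predecessors. Since $A_i$ has no atoms, there is a measurable $\xi_i:A_i\to\mathbb R^{d_i}$ that is standard Gaussian under the normalized measure on $A_i$.

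Let $H=\bigoplus_i\mathbb R^{d_i}$. Define $\Xi:X\to H$ to be $\xi_i/\sqrt{d_i}$ on $A_i$ and $0$ on the atoms. For large $d_1$ we have $\int\|\Xi\|\,d\rho_X\ge a-\varepsilon$. Approximating $\Xi/\|\Xi\|$ in $L_2$, we find a continuous map $\Phi$ from $X$ to the unit ball of $H$ with $\int\langle\Phi,\Xi\rangle\,d\rho_X\ge a-2\varepsilon$. Let $G(x,t)=\langle\Phi(x),\Phi(t)\rangle$.

Suppose that $K$ covers $G$. By (4) and Douglas's lemma applied to $h\mapsto\langle h,\Phi\rangle$, there is $g=(g_1,\dots,g_n):X\to H$ with
$$\int gg^\top d\rho_X\preceq I,\qquad\Phi(x)=\int K(x,t)g(t)\,d\rho_X(t).$$
Put $u(x,t)=\langle\Xi(x),g(t)\rangle$ and $v_i=g_i/\sqrt{d_i}$, so that $\int\|v_i\|^2d\rho_X\le1$. The symmetry of $K$ gives
$$a-2\varepsilon\le\iint Ku\le k\cdot\frac12\iint|u(x,t)+u(t,x)|.\tag{15}$$
We split the factor multiplying $k$ into three parts.

*Pairs containing an atom* contribute at most $\max_i\int_{\rm atoms}\|v_i\|\,d\rho_X$. An atom $t$ satisfies $\rho_X(\{t\})\|g_i(t)\|^2\le1$, so it contributes at most $d_1^{-1/2}$. Any set of atoms of total mass $\nu$ contributes at most $\sqrt\nu$. Separating finitely many atoms from the rest, we see that this part is at most $\varepsilon$ for large $d_1$.

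*The squares $A_i\times A_i$* have total measure at most $1/n$, and $\iint u^2\le1$. They contribute at most $n^{-1/2}$.

*For $i<j$*, draw $x$ from $A_i$ and $t$ from $A_j$ independently. Then
$$u(x,t)+u(t,x)=\langle\xi_i(x),v_i(t)\rangle+\langle v_j(x),\xi_j(t)\rangle .$$
Lemma 2.4 with $r=d_i$, $B=\max(d_i,n/a)$ and $d=d_j$ replaces the second term by $\|v_j(x)\|\zeta$. Apply it again with the independent elements $t$ and $(x,\zeta)$, and with $r=1$, $p=1$, $q=\|v_j(x)\|\zeta$, $B=n/a$ and $d=d_i$. This replaces the first term by $\|v_i(t)\|\zeta'$, with $\zeta'$ another independent standard normal. Each replacement costs at most $\varepsilon$, uniformly in $g$. If $s_{ij}$ is the mean of $\|v_i\|^2$ over $A_j$, we obtain
$$\mathbb E|u(x,t)+u(t,x)|\le\sqrt{2/\pi}\,(s_{ij}+s_{ji})^{1/2}+2\varepsilon .$$
Since $\sum_{i,j}s_{ij}\le n^2/a$, Cauchy–Schwarz bounds the total contribution of these pairs by
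$$\frac{a^2}{n^2}\sqrt{\frac2\pi}\,\sqrt{\frac{n^2}2}\,\sqrt{\frac{n^2}a}+\varepsilon=\frac{a^{3/2}}{\sqrt\pi}+\varepsilon .$$

Thus (15) gives $a-2\varepsilon\le k\,(a^{3/2}/\sqrt\pi+2\varepsilon+n^{-1/2})$. Letting $n\to\infty$ and $\varepsilon\to0$ proves (i).

(ii) There are infinitely many atoms. Enumerate them and let $\nu_n$ be the mass outside the first $n$, so that $0<\nu_n\downarrow0$. Choose continuous $\psi_i:X\to[0,1]$ with disjoint supports, and points $x_i$ with $\psi_i(x_i)=1$. Put $c_{2n-1}=c_{2n}=\nu_n^{1/4}$. Then $G=\sum_ic_i^2\psi_i\otimes\psi_i$ is a Mercer kernel, and the functions $f_i=c_i\psi_i$ are orthonormal in $\mathcal H_G$.

If $\mathcal H_G\subset\operatorname{ran}L_K$, then $J=L_KV$ with $V$ bounded. So $\operatorname{diag}(c_1,\dots,c_{2n})$ has entries $\int K(x_l,t)(Vf_i)(t)\,d\rho_X(t)$. The first $n$ atoms contribute a matrix of rank at most $n$. By Bessel's inequality, each row of the remainder has Euclidean norm at most $k\|V\|\sqrt{\nu_n}$. The Eckart–Young theorem now gives
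$$n\,\nu_n^{1/2}=n\,c_{2n}^2\le2nk^2\|V\|^2\nu_n ,$$
which is false for large $n$. □

**Proof of Corollary 1.3.** Scheme (1) is ridge regression on the random features $n^{-1/2}K(\cdot,t_j)$, whose population integral operator is $T=L_K^2$. Theorem 2 of [12], with source exponent $1/2$, gives the stated number of features and error bound under four hypotheses: bounded continuous features, bounded $y$, $f_\rho\in\operatorname{ran}T^{1/2}$ and $\mathcal N(T,\lambda)=O(\lambda^{-\beta})$. The first two hold by assumption and construction. Since $\operatorname{ran}T^{1/2}=\operatorname{ran}L_K$, Theorem 1.1 supplies the last two. □

## 3 Applications to classification

We now compare the margins available in $\mathcal H_G$ with those available under (2). Let $y\in\{-1,1\}$ and let $\rho_X$ be non-atomic. Define the margin error of a class $\mathcal F$ by
$$\mathcal R_\gamma(\mathcal F)=\inf_{f\in\mathcal F}\operatorname{Prob}\{yf(x)<\gamma\},$$
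and put $\mathcal F_K=\{L_K\varphi:\|\varphi\|_2\le1\}$.

With bounded weights in place of square integrable ones, such averages underlie the theory of similarity functions [15]. In that setting, Srebro [16] showed that using $G$ itself as the similarity can reduce a margin $\gamma$ to order $\gamma^2$. We show that for the classes $\mathcal F_K$ no other Mercer kernel avoids this loss, while a general kernel always does.

**Theorem 3.1.** *(i) For every Mercer kernel $G$ with $\kappa\le1$ there is a symmetric general kernel $K$ with $k\le1$ such that*
$$\mathcal R_{\gamma/3}(\mathcal F_K)\le\mathcal R_\gamma(B_G)$$
*for all $\gamma>0$ and all $\rho$ with marginal $\rho_X$.*

*(ii) Let $n\ge1$ be an integer, $\gamma=n^{-1/2}$ and $\varepsilon>0$. There is a Mercer kernel $G$ with $\kappa\le1$ such that, for every Mercer kernel $K$ with $k\le1$, some $\rho$ with marginal $\rho_X$ satisfies*
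$$\mathcal R_\gamma(B_G)\le\varepsilon,\qquad\mathcal R_{900\gamma^2}(\mathcal F_K)\ge\tfrac14 .$$

**Proof of Theorem 3.1.** (i) Since $\sqrt{2\pi}<3$, Theorem 1.2 gives a kernel bounded by $3$ that covers $G$. Dividing it by $3$ gives $\frac13B_G\subset\mathcal F_K$.

(ii) Split $X$ into Borel sets $A_1,\dots,A_n$ of measure $1/n$, and choose compact $C_i\subset A_i$ of total measure at least $1-\varepsilon$. Take continuous $\psi_i:X\to[0,1]$ with disjoint supports and $\psi_i=1$ on $C_i$. Let $G=\sum_i\psi_i\otimes\psi_i$. For $\sigma\in\{-1,1\}^n$, let $\rho_\sigma$ assign the label $\sigma_i$ to $A_i$. The function $\gamma\sum_i\sigma_i\psi_i\in B_G$ shows that $\mathcal R_\gamma(B_G)\le\varepsilon$ under $\rho_\sigma$.

Suppose that for each $\sigma$ some $f_\sigma\in\mathcal F_K$ satisfies $\rho_\sigma\{yf_\sigma<900/n\}<1/4$. Put $r=\lfloor n/300\rfloor$, and let $p_\sigma$ be the projection of $f_\sigma$ onto the first $r$ eigenfunctions of $L_K$. Since $L_K\succeq0$ has trace at most $1$,
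$$\|f_\sigma-p_\sigma\|_2\le\frac1{r+1}\le\frac{300}n .$$
Chebyshev's inequality gives $\rho_\sigma\{yp_\sigma>0\}\ge\frac34-\frac19>\frac58$. In particular $r\ge1$.

Draw $x_i$ from the normalized measure on $A_i$, and draw $\sigma$ uniformly, all independently. Then
$$\mathbb E\,\frac1n\sum_{i=1}^n\sigma_i\operatorname{sgn}p_\sigma(x_i)\ge\frac14 .$$
By Sauer's lemma, an $r$-dimensional space produces at most $(en/r)^r$ sign patterns on $n$ points. The standard bound for a maximum of Rademacher sums shows that the left side is at most
$$\sqrt{\frac{2r\log(en/r)}n}\le\sqrt{\frac{2\log(300e)}{300}}<\frac14 .$$
This is a contradiction. □

## 4 Conclusion

When the marginal has a non-atomic part and the kernel may be chosen, condition (2) is exactly as general as membership in a Mercer space. The norm bound and the effective dimension carry over up to constants, and so do classification margins. Indefinite kernels are essential for this.

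The kernel $K$ depends on $G$ and $\rho_X$, but not on the target, the sample size or $\lambda$. It also serves every marginal whose density with respect to $\rho_X$ is at least $c>0$: dividing $\varphi$ by the density multiplies the norm bound by at most $c^{-1/2}$. The construction is an existence proof, and we make no claim that $K$ is cheap to evaluate. We have not determined the exact value of $\sqrt a\,c(\rho_X)$ within $[\sqrt\pi,\sqrt{2\pi}]$.
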